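# A Least-Squares Proof of Consistency for Attention-Weighted Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the consistency theorem of Brini and Seregina (2026) for principal components in attention-weighted panels. The proof uses one property of the estimator: it fits the data at least as well as the true parameters do. Expanding this inequality bounds the errors in the loadings, factors, and common component together, with no eigenvector equation, eigenvalue estimate, or perturbation theorem. We obtain the full stated rate under a subset of the original assumptions. The same argument leads to expansions of the target-block estimators. These show that the accompanying normality theorems are false as stated, and give conditions under which their conclusions hold.

*Keywords:* Approximate factor models, Attention, Least squares, Principal components

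## 1 Introduction

Large panels are often reweighted before their factors are extracted. Target PCA (Duan, Pelger, and Xiong, 2024) uses one weight to balance a target panel against an auxiliary one. Brini and Seregina (2026), henceforth BS, allow general attention operators across both units and periods. Their Theorem 1, on which the rest of their theory rests, says that principal component analysis (PCA) still recovers the factors and loadings at an explicit rate. This is the main theorem that we reprove.

The proof in BS follows Bai (2003). It splits an eigenvector equation into four error terms and bounds each of them. It needs a lower bound on the leading sample eigenvalues and the invertibility of a random rotation. A second expansion then treats the factors.

This paper makes two contributions. First, we replace that argument by one elementary inequality and three moment bounds. The complete proof is Lemma 1 and Subsection B.1 of the Supplemental Appendix. Second, we apply the inequality to the distribution theory. Theorems 2 and 3 of BS cannot be proved at their stated strength, because parts 2(a), 2(b), and 3(iii) admit counterexamples. We prove expansions under their hypotheses and recover their limits under additional conditions.

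Our argument relates to two literatures. The first seeks simpler proofs for factor models. The simplest we know are those of Bai and Ng (2020, 2023), who bound the eigenvector equation in matrix norm. Their route passes through the limit of the sample eigenvalues, the limit of the rotation, and the equivalence of several rotations, and then treats factors, loadings, and common components in turn. We need none of these preliminary results. We also do without their distinct-eigenvalue condition and the spectral-norm rate that gives sharper bounds in the later paper. Barigozzi (2026) works with the Weyl and Davis–Kahan theorems. His Remark 1 is the closest in spirit to our proof. It derives consistency of the common component from best approximation, and notes that this yields neither the factor and loading spaces nor sharp rates. We show that best approximation does deliver both spaces at the mean-square rate $1/N+1/T$.

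The second literature is low-rank estimation, from which we borrow our ingredients. Chen, Dolado, and Gonzalo (2021) compare objective values to obtain rates in quantile factor models, using empirical-process bounds. Orthogonal alignment inequalities like (B.1) are standard (Vu and Lei, 2013; Tu et al., 2016). That singular subspaces respond mainly to the noise along the signal directions goes back to Wedin (1972). Our contribution is the direct derivation, which invokes none of these results.

Section 2 defines the estimators, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Assumptions and proofs are in the Supplemental Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. Stochastic orders of matrices refer to $\|\cdot\|$. Row $t$ of $M$, written as a column, is $M_t$, and column $i$ is $M_{\cdot i}$. The constants $c,C>0$ may change from line to line.

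## 2 Methodology

### 2.1 Model setup

The auxiliary and target panels satisfy $[X\ Y]=F^0\Lambda^{0\top}+e$, with $T$ periods, $N=N_x+N_y$ units, and a fixed number $k$ of factors. Given deterministic operators $B\in\mathbb R^{T\times T}$ and $A\in\mathbb R^{N\times N}$, the attended panel is

$$
\widetilde Z=B[X\ Y]A=F\Lambda^\top+E,\qquad F=BF^0,\quad \Lambda=A^\top\Lambda^0,\quad E=BeA .
$$

BS write $A_z,F^{(B)},\Lambda^{(A)}$ for our $A,F,\Lambda$. The loadings are deterministic. Operators trained on an independent sample are covered by conditioning on that sample.

The PCA estimator $(\widehat F,\widehat\Lambda)$ minimizes $\|\widetilde Z-\widehat F\widehat\Lambda^\top\|$ subject to $\widehat\Lambda^\top\widehat\Lambda=NI_k$.

### 2.2 Estimation of the target block

This subsection is needed only for asymptotic normality. Split $F=[F^S\ F^R]$ and $\Lambda=[\Lambda^S\ \Lambda^R]$ into the $k_s$ factors that are strong in $Y$ and the remaining ones. A subscript $y$ restricts a matrix to the target units. Let $N_{\rm eff}=\|A\|^2$, and let $m=N_{y,\rm eff}$ be the squared norm of the target rows of $A$. As in BS, coordinates are chosen so that $\Gamma=\Lambda_y^S/\sqrt m$ has orthonormal columns.

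Let $\widehat\Gamma$ contain the leading $k_s$ orthonormal principal directions of $\widetilde Z_y$. For a target unit $i$, the estimators of BS are

$$
\widehat F^S=m^{-1/2}\widehat F\widehat\Lambda_y^\top\widehat\Gamma,\qquad
\widehat\Lambda_i^S=(\widehat F^{S\top}\widehat F^S)^{-1}\widehat F^{S\top}\widetilde Z_{\cdot i}.
$$

Their alignment matrix $H_s$ is the orthogonal polar factor of $\widehat\Gamma^\top\Gamma$.

## 3 Inferential theory

### 3.1 Assumptions

Appendix A restates the assumptions of BS under their original labels. Consistency uses only A.1, A.5(i)–(iii), A.6, and A.7.

### 3.2 Consistency

**Theorem 1** (Consistency; Theorem 1 of BS). *Let*

$$
\alpha_0=\frac{\|A\|^2+\|B\|^2}{NT},\qquad
\bar\alpha=\alpha_0+\frac{\|A^\top A\|^2\,\|B\|^4}{N^2T^2}.
$$

*Under A.1–A.7, as $N,T\to\infty$, there is an invertible $k\times k$ matrix $H$ such that*

$$
\frac1N\sum_{i}\|\widehat\Lambda_i-H\Lambda_i\|^2
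+\frac1T\sum_{t}\|\widehat F_t-(H^\top)^{-1}F_t\|^2
+\frac{\|\widehat F\widehat\Lambda^\top-F\Lambda^\top\|^2}{NT}=O_p(\alpha_0).
$$

*In particular, each term is $O_p(\bar\alpha)=o_p(1)$.*

The idea is as follows. After alignment, the error in the common component is a sum of three terms: one linear in the factor error, one linear in the loading error, and their product. The linear terms meet the noise only through $E\Lambda$ and $E^\top F$, which give the two parts of $\alpha_0$. The product is absorbed by the squared loss as soon as $\|E\|_{\rm op}=o_p(\sqrt{NT})$. The matrix $H$ is an orthogonal matrix times $(\Lambda^\top\Lambda/N)^{-1/2}$, so it is invertible by construction.

**Remark 1** (Unbounded attention). Remark 2 of BS allows $\|A\|_{\rm op}=o(\sqrt N)$ when the raw error autocovariances are summable in spectral norm. This only multiplies the bound (B.2) by $\|A\|_{\rm op}^2$. Our proof therefore also gives their rate $1/T+(1+\|A\|_{\rm op}^2)/N$.

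**Remark 2** (Choice of rotation). The proof in BS uses $H^{(A)}=(\widehat F^\top\widehat F/T)^{-1}(\widehat\Lambda^\top\Lambda/N)(F^\top F/T)$. By Theorem 1 and the form of $H$, the matrices $\widehat F^\top\widehat F/T$ and $\widehat\Lambda^\top\Lambda/N$ equal $H^{-\top}(F^\top F/T)H^{-1}$ and $H^{-\top}$ up to $O_p(\sqrt{\alpha_0})$. Hence $H^{(A)}=H+O_p(\sqrt{\alpha_0})$, and the theorem holds for their rotation too.

### 3.3 Asymptotic normality

Define the leakage matrix $L=\Lambda_y^{R\top}\Lambda_y^S/m$ and the remainders

$$
r=\frac{\|F^\top E\Lambda\|+\|F^\top E_y\Lambda_y^S\|}{NT},\qquad
r_i=\frac{\|\Lambda^\top E^\top E_{\cdot i}\|}{NT}+\frac{\|\Lambda_y^R\|\,\|F^{S\top}F^R\|}{T}.
$$

Every hypothesis of the next result is a hypothesis of Theorem 2 of BS.

**Theorem 2** (Expansions for the target block). *Assume A.1–A.7, B.1–B.2, $\|\Lambda_y^R\|_{\rm op}\to0$, and $(\sqrt T+\sqrt{N_{\rm eff}})\,\bar\alpha\to0$. For a fixed target unit $i$ and period $t$,*

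$$
H_s^\top\widehat\Lambda_i^S-\Lambda_i^S
=(F^{S\top}F^S)^{-1}\big(F^{S\top}E_{\cdot i}+L^\top F^{R\top}F^R\Lambda_i^R\big)+O_p(r+r_i)+o_p(T^{-1/2}), \tag{3.1}
$$

$$
H_s^\top\widehat F_t^S-F_t^S
=[I_{k_s}\ 0](\Lambda^\top\Lambda)^{-1}\big(\Lambda^\top E_t+(F^\top F)^{-1}F^\top EE_t\big)+O_p(r)+o_p(N^{-1/2}). \tag{3.2}
$$

In each expansion, the first summand in parentheses is the score retained by BS. Their assumptions do not make the second summand negligible, as Section 4 shows.

**Corollary 1** (Limit distributions). *Add B.5 to the hypotheses of Theorem 2, and let $\Sigma_S=\lim\Lambda^{S\top}\Lambda^S/N_{\rm eff}$.*

*(a) If $r+r_i+\|L\|\|\Lambda_i^R\|=o_p(T^{-1/2})$ and $F^{S\top}F^S/T\to_p\Sigma_{F,y}$, then*

$$\sqrt T(H_s^\top\widehat\Lambda_i^S-\Lambda_i^S)\to_d\mathcal N(0,V_\Lambda),\qquad V_\Lambda=\Sigma_{F,y}^{-1}\Omega_i\Sigma_{F,y}^{-1}.$$

*(b) If $r+\|F^\top EE_t\|/(NT)=o_p(N^{-1/2})$, then*

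$$\sqrt{N_{\rm eff}}(H_s^\top\widehat F_t^S-F_t^S)\to_d\mathcal N(0,V_F),\qquad V_F=\Sigma_S^{-1}\Xi_t\Sigma_S^{-1}.$$

*(c) Put $\sigma_F^2=\Lambda_i^{S\top}V_F\Lambda_i^S$ and $\sigma_\Lambda^2=F_t^{S\top}V_\Lambda F_t^S$. If B.4 and the conditions of (a) and (b) hold, $\sigma_F>0$, and $\sigma_\Lambda^{-1}=O_p(1)$, then*

$$
\frac{\widehat\Lambda_i^{S\top}\widehat F_t^S-\Lambda_i^{S\top}F_t^S}{(\sigma_F^2/N_{\rm eff}+\sigma_\Lambda^2/T)^{1/2}}\to_d\mathcal N(0,1).
$$

Parts (a) and (b) are the conclusions of Theorem 2 of BS, with the random rotation moved to the left side. Part (c) covers the three regimes of their Theorem 3.

**Remark 3** (The added conditions). Bounds of this kind on the cross terms are assumed by Bai (2003, Assumption F) and Bai and Ng (2023, Assumption A3). The condition in (b) is automatic if $N/T\to0$. It is also automatic, for any admissible $A$ and $B$, if $e$ has i.i.d. centered entries independent of $F^0$. In that case the first condition in (a) holds whenever $\Lambda_y^R=0$. These claims are proved in Subsection B.3.

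## 4 Counterexamples to the unmodified limit theory

In both examples $A=I_N$, $N_x=N_y$, and $k_s=1$. The raw factors are independent random signs, and the periods are i.i.d. Given the factors, the errors are independent centered Gaussians with bounded variances, and unconditionally $\mathbb E e_te_t^\top=I_N$. The operator $B$ is orthogonal, so $F^\top F=F^{0\top}F^0$, $F^\top E=F^{0\top}e$, and $E^\top E=e^\top e$. These facts give A.1–A.5, A.7, and B.2, and also B.5(ii) with $\Omega_i=1$. Moreover, $\bar\alpha=1/T+2/N$.

Since $H_s=\pm1$, the placement of the rotation does not affect absolute errors. A limit with unit variance and nonzero mean in (3.1) or (3.2) therefore contradicts a claimed standard normal limit.

### 4.1 Bias from temporal attention

Let $N=T$ run through the powers of two, let $k=1$, and let all loadings equal one. Let $B$ be a Hadamard matrix with positive first row, divided by $\sqrt T$. Write $\phi_s$ for the raw factor and $\bar\phi$ for its sample mean. Give $e_{sj}$ the conditional variance $1+\phi_s/2$.

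Given $\phi$, the entries of each $E_t$ are independent $\mathcal N(0,1+\bar\phi/2)$ variables. Thus B.5(iii) holds with $\Xi_t=1$. The loading, exclusion, and growth conditions are immediate.

Put $U_j=T^{-1/2}\sum_s\phi_se_{sj}$. Given $\phi$, the pairs $(U_j,E_{1j})$ are i.i.d. Gaussian with covariance $T^{-1}\sum_s\phi_s(1+\phi_s/2)=\bar\phi+1/2$. Hence

$$
\frac{F^\top EE_1}{NT}=\frac{1}{\sqrt T}\cdot\frac1N\sum_jU_jE_{1j}=\frac{1/2+o_p(1)}{\sqrt T}.
$$

Second moments give $r+r_i=O_p(1/N)$. By (3.2),

$$\sqrt N\,(H_s\widehat F_1^S-F_1^S)\to_d\mathcal N(1/2,\,1),$$

whereas Theorem 2(b) of BS asserts a standard normal limit.

Assumption B.4 also holds. Indeed, the two scores are conditionally jointly Gaussian, with variances $1+\bar\phi/2$ and covariance $O(N^{-1/2})$. Since $F_1=\sqrt T\bar\phi$, the two expansions show that the studentized error in their Theorem 3(iii) converges to $\zeta_1+\tfrac12(1+\zeta_2^2)^{-1/2}$, with $\zeta_1,\zeta_2$ independent standard normals. This limit has positive mean, so that statement fails as well.

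### 4.2 Bias from vanishing leakage

Let $B=I_T$, $k=2$, $N_x=N_y=n$, and $T=\lceil n^{3/2}\rceil$. The errors are standard normal and independent of the factors. Auxiliary units have loadings $(0,1)$. Target unit $j$ has loadings $(1,\mu_j)$, where $\mu_1=n^{-1/8}$ and $\mu_j=n^{-5/8}$ for $j>1$.

Then $\|\Lambda_y^R\|^2\le2n^{-1/4}\to0$ and $\Lambda^\top\Lambda/N\to I_2/2$. The cross-sectional score is exactly $\mathcal N(0,1/2)$, and the growth conditions hold. All hypotheses of Theorem 2 of BS are therefore met.

For the first target unit $i$, Subsection B.3 and $F^{S\top}F^R=O_p(\sqrt T)$ give $r+r_i=o_p(T^{-1/2})$. But $L\sim n^{-5/8}$, so $\sqrt T L\mu_1\to1$. By (3.1),

$$\sqrt T\,(H_s\widehat\Lambda_i^S-\Lambda_i^S)\to_d\mathcal N(1,1),$$

whereas their Theorem 2(a) asserts a standard normal limit.

## 5 Conclusions and discussion

Consistency of attention-weighted PCA follows from comparing the fit of the estimator with the fit of the truth. The proof applies equally to any normalized rank-$k$ fit that passes this comparison, even if it is not an exact minimizer. Normal limits for individual factors and loadings require more than the assumptions of BS. Corollary 1 gives sufficient additions, which we do not claim are the weakest possible.

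# Supplemental Appendix

## A Assumptions

The baseline assumptions of BS are as follows.

- **A.1** The vector $F_t^0$ is centered with positive definite covariance, and $\|B\|_{\rm op}=O(1)$. Also, $cI\preceq F^\top F/T\preceq CI$ with probability tending to one. (BS omit this last qualifier, which their Gaussian designs require.)
- **A.2** The sequence $(F_t^0,e_t)$ is strictly stationary and strongly mixing, with $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.
- **A.3** The entries of $F_t^0$ and $e_t$ have uniformly bounded moments of order $4+\delta$.
- **A.4** $\mathbb E F_u^0e_t^\top=0$ for all $u,t$.
- **A.5** With $\Gamma_e(h)=\mathbb E e_te_{t+h}^\top$:
  - (i) $\sum_{h\in\mathbb Z}\|A^\top\Gamma_e(h)A\|_{\rm op}\le C$;
  - (ii) $\mathbb E\|F^\top E_{\cdot j}\|^2\le CT(A^\top A)_{jj}$;
  - (iii) $\operatorname{Var}(E_{\cdot i}^\top E_{\cdot j})\le C\|B^\top B\|^2(A^\top A)_{ii}(A^\top A)_{jj}$;
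  - (iv) $A^\top\Gamma_e(0)A$ has bounded absolute row sums, and $\mathbb E E_{ti}^8\le C$.
- **A.6** $\Sigma:=\Lambda^\top\Lambda/N$ has a positive definite limit, and the rows of $\Lambda$ are bounded.
- **A.7** $\|A\|_{\rm op}=O(1)$ and $\|A\|^2/N\to c_A\in(0,\infty)$.

The next group concerns the target block. Their B.3 is not a hypothesis of any of their theorems.

- **B.1** $\Lambda_y^{S\top}\Lambda_y^S/m$ has a positive definite limit, and $\|\Lambda_y^R\|^2=o(m)$. The two factor blocks are normalized to be uncorrelated.
- **B.2** The ratios $m/N_y$ and $(N_{\rm eff}-m)/N_x$ have positive finite limits, and $N_y/N$ has a limit in $(0,1)$.
- **B.4** The two scores in B.5 converge jointly to independent normal vectors, also conditionally on $F_t^S$.
- **B.5** With $\Omega_i$ and $\Xi_t$ the positive definite limits of the respective variances:
  - (i) $\Lambda^{S\top}\Lambda^R/N_{\rm eff}\to0$;
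  - (ii) $F^{S\top}E_{\cdot i}/\sqrt T\to_d\mathcal N(0,\Omega_i)$;
  - (iii) $\Lambda^{S\top}E_t/\sqrt{N_{\rm eff}}\to_d\mathcal N(0,\Xi_t)$.

## B Proofs

We begin with the deterministic inequality.

**Lemma 1.** *Let $\ell,\hat\ell\in\mathbb R^{N\times k}$ have orthonormal columns, and let $f,\hat f\in\mathbb R^{T\times k}$ with $cI\preceq f^\top f\preceq CI$. Take a polar decomposition $\hat\ell^\top\ell=OK$, with $O$ orthogonal and $K$ symmetric positive semidefinite. Set*

$$D=\hat\ell O-\ell,\qquad G=\hat fO-f,\qquad \Delta=\hat f\hat\ell^\top-f\ell^\top .$$

*There is a constant $\kappa$, depending only on $c$ and $C$, such that if $\|W-\Delta\|\le\|W\|$ and $\|W\|_{\rm op}\le1/\kappa$, then*

$$\|D\|+\|G\|+\|\Delta\|\le\kappa\,(\|W\ell\|+\|W^\top f\|).$$

*Proof.* Let $Q=I-\hat\ell\hat\ell^\top$. Since $0\preceq K\preceq I$ and $\Delta Q=-f(Q\ell)^\top$,

$$
\|D\|^2=2\operatorname{tr}(I-K)\le2\operatorname{tr}(I-K^2)=2\|Q\ell\|^2\le\tfrac2c\|\Delta\|^2. \tag{B.1}
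$$

Also, $\|G\|=\|G(\hat\ell O)^\top\|=\|\Delta-fD^\top\|$. So $\|D\|$ and $\|G\|$ are both at most $a\|\Delta\|$, where $a$ depends only on $c$ and $C$.

Now square $\|W-\Delta\|\le\|W\|$ and insert $\Delta=G\ell^\top+fD^\top+GD^\top$:

$$
\begin{aligned}
\tfrac12\|\Delta\|^2\le\langle W,\Delta\rangle
&=\langle W\ell,G\rangle+\langle W^\top f,D\rangle+\langle WD,G\rangle\\
&\le a(\|W\ell\|+\|W^\top f\|)\|\Delta\|+a^2\|W\|_{\rm op}\|\Delta\|^2 .
\end{aligned}
$$

If $\|W\|_{\rm op}\le1/(4a^2)$, this gives $\|\Delta\|\le4a(\|W\ell\|+\|W^\top f\|)$. ∎

### B.1 Proof of Theorem 1

Set

$$
\ell=\frac{\Lambda\Sigma^{-1/2}}{\sqrt N},\quad f=\frac{F\Sigma^{1/2}}{\sqrt T},\quad
\hat\ell=\frac{\widehat\Lambda}{\sqrt N},\quad\hat f=\frac{\widehat F}{\sqrt T},\quad W=\frac{E}{\sqrt{NT}} .
$$

The estimator fits at least as well as the truth, so $\|W-\Delta\|\le\|W\|$. By A.1 and A.6, the bounds on $f^\top f$ hold with probability tending to one.

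It remains to bound the noise. By A.5(i),

$$
\|\mathbb E E_tE_t^\top\|_{\rm op}\le\sum_{s,u}\frac{B_{ts}^2+B_{tu}^2}{2}\,\|A^\top\Gamma_e(u-s)A\|_{\rm op}\le C\|B_t\|^2. \tag{B.2}
$$

Summing over $t$ gives $\|\mathbb E E^\top E\|_{\rm op}\le C\|B\|^2$. This bound and A.5(ii) yield, respectively,

$$
\mathbb E\|W\ell\|^2\le\frac{C\|B\|^2}{NT},\qquad \mathbb E\|W^\top f\|^2\le\frac{C\|A\|^2}{NT}. \tag{B.3}
$$

Centering $E^\top E$ and summing A.5(iii) over $i$ and $j$ gives

$$
\mathbb E\|W\|_{\rm op}^2\le\frac{\|\mathbb E E^\top E\|_{\rm op}+\mathbb E\|E^\top E-\mathbb E E^\top E\|}{NT}
\le C\,\frac{\|B\|^2+\|B^\top B\|\,\|A\|^2}{NT}=O\Big(\frac1N+\frac1{\sqrt T}\Big). \tag{B.4}
$$

Lemma 1 now shows that $\|D\|^2+\|G\|^2+\|\Delta\|^2=O_p(\alpha_0)$. With $H=O\Sigma^{-1/2}$, these are exactly the three terms in the theorem. Finally, $\alpha_0\le\bar\alpha=O(1/N+1/T)$, because $A$ and $B$ have bounded spectral norms. ∎

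### B.2 Proof of Theorem 2

**Preliminaries.** Davydov's (1968) inequality states that $|\operatorname{Cov}(U,V)|\le C\alpha^{\delta/(2+\delta)}\|U\|_{L^{2+\delta}}\|V\|_{L^{2+\delta}}$ for variables with strong mixing coefficient $\alpha$. By A.2–A.3, the raw factors therefore have summable autocovariances. The calculation in (B.2) then gives

$$\mathbb E\|F^{0\top}v\|^2\le C\|v\|^2\quad\text{for deterministic }v. \tag{B.5}$$

It follows that $F_t=O_p(1)$ and, with A.1, that $cT\le\mathbb E\|F\|^2\le C\|B\|^2$. Put $\varepsilon=N^{-1/2}+T^{-1/2}$. Then $\varepsilon^2=O(\bar\alpha)$, which is both $o(N^{-1/2})$ and $o(T^{-1/2})$.

We keep $W$ and return to the original coordinates, redefining

$$
f=\frac F{\sqrt T},\quad \ell=\frac\Lambda{\sqrt N},\quad
\tilde f=\frac{\widehat FH}{\sqrt T}=f+G,\quad
\tilde\ell=\frac{\widehat\Lambda H^{-\top}}{\sqrt N}=\ell+D .
$$

By Subsection B.1, $W\ell$ and $W_y\Gamma$ are $O_p(N^{-1/2})$, and $W^\top f=O_p(T^{-1/2})$. The quantities $D$, $G$, $\|W\|_{\rm op}^2$, and $\rho:=r+\varepsilon^2$ are all $O_p(\varepsilon)$. The polar alignment makes $\ell^\top\tilde\ell$ symmetric, and $\tilde\ell^\top\tilde\ell=\Sigma$. Hence $\ell^\top\tilde\ell=\Sigma-\frac12D^\top D$.

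**The full panel.** The normal equation $\tilde f\Sigma=(f\ell^\top+W)\tilde\ell$ reads

$$G=W\tilde\ell\,\Sigma^{-1}-\tfrac12fD^\top D\,\Sigma^{-1}. \tag{B.6}$$

Thus $f^\top G=O_p(\rho)$, so both $\tilde f^\top\tilde f$ and $f^\top\tilde f$ equal $f^\top f+O_p(\rho)$. The other normal equation, $\tilde\ell\tilde f^\top\tilde f=(\ell f^\top+W^\top)\tilde f$, becomes

$$D=W^\top\tilde f\,(f^\top f)^{-1}+O_p(\rho). \tag{B.7}$$

In particular, $\Gamma^\top D_y=O_p(\rho)$. Multiplying (B.6) by $W^\top$ gives $W^\top G=o_p(N^{-1/2})+O_p(\rho)$. Multiplying (B.7) by $W$ gives $WD=o_p(T^{-1/2})+O_p(\rho)$. Substituting back,

$$
G=W\ell\,\Sigma^{-1}+O_p(\rho)+o_p(T^{-1/2}),\qquad
D=W^\top f(f^\top f)^{-1}+O_p(\rho)+o_p(N^{-1/2}). \tag{B.8}
$$

**The target block.** We have

$$\frac{\widetilde Z_y}{\sqrt{mT}}=f^S\Gamma^\top+W',\qquad W'=\sqrt{N/m}\,W_y+\frac{f^R\Lambda_y^{R\top}}{\sqrt m}.$$

Here $m\asymp N$, $\|W'\|_{\rm op}=o_p(1)$, and both $W'\Gamma$ and $W'^\top f^S$ are $O_p(\varepsilon)$. Apply Lemma 1 to the best rank-$k_s$ fit of this block. It gives $\widetilde\Gamma:=\widehat\Gamma H_s=\Gamma+O_p(\varepsilon)$. As above, the polar alignment implies $\Gamma^\top\widetilde\Gamma=I+O_p(\varepsilon^2)$. Therefore

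$$
\frac{\widehat F^SH_s}{\sqrt T}=\tilde fM,\qquad
M=\sqrt{N/m}\,(\ell_y+D_y)^\top\widetilde\Gamma=\begin{bmatrix}I\\ L\end{bmatrix}+O_p(\rho), \tag{B.9}
$$

where $\|L\|\le\|\Lambda_y^R\|/\sqrt m=o(N^{-1/2})$.

**Proof of (3.1).** Write $\approx$ for equality up to $O_p(\rho+r_i)+o_p(T^{-1/2})$. Put $g=\tilde fM=f^S+J$. By (B.8) and (B.9),

$$J=O_p(\varepsilon),\qquad J\approx f^RL+W\ell\,\Sigma^{-1}[I\ 0]^\top .$$

Let $w=E_{\cdot i}/\sqrt T$ and $u=w+f^R\Lambda_i^R$. Then $u=O_p(1)$ by (B.2), and $f^\top w=O_p(T^{-1/2})$ by A.5(ii). The regression defining $\widehat\Lambda_i^S$ gives

$$H_s^\top\widehat\Lambda_i^S-\Lambda_i^S=(g^\top g)^{-1}\big(f^{S\top}u+J^\top u-g^\top J\Lambda_i^S\big).$$

Each of $f^\top W\ell$, $\ell^\top W^\top w$, $f^{S\top}f^R\Lambda_i^R$, and $f^{S\top}f^RL$ is $O(r+r_i)$ by definition. Hence

$$f^{S\top}u\approx f^{S\top}w,\qquad J^\top u\approx L^\top f^{R\top}f^R\Lambda_i^R,\qquad g^\top J\approx0 .$$

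The surviving terms are $O_p(\varepsilon)$, and $(g^\top g)^{-1}=(f^{S\top}f^S)^{-1}+O_p(\varepsilon)$. This proves (3.1).

**Proof of (3.2).** Row $t$ of (B.6), multiplied by $\sqrt T$, is

$$\sqrt T\,\tilde f_t-F_t=\Sigma^{-1}(\ell+D)^\top E_t/\sqrt N+O_p(\varepsilon^2).$$

By (B.2), $E_t/\sqrt N=O_p(1)$, so $\sqrt T\tilde f_t=O_p(1)$. Then (B.9) gives

$$H_s^\top\widehat F_t^S=[I\ 0]\sqrt T\tilde f_t+O_p(\rho)+o_p(N^{-1/2}).$$

Inserting the expression for $D$ from (B.8) proves (3.2). ∎

### B.3 Proofs of Corollary 1 and Remark 3

**Corollary 1.** Part (a) follows from (3.1), B.5(ii), and Slutsky's theorem. For (b), note that $\Lambda^\top E_t=O_p(\sqrt N)$ by (B.2), and that $\Lambda^\top\Lambda/N_{\rm eff}$ has a block-diagonal limit by B.5(i). Then (3.2) and B.5(iii) give the claim.

For (c), orthogonality of $H_s$ shows that the numerator equals

$$
\Lambda_i^{S\top}\Sigma_S^{-1}\frac{\Lambda^{S\top}E_t}{N_{\rm eff}}
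+F_t^{S\top}\Sigma_{F,y}^{-1}\frac{F^{S\top}E_{\cdot i}}{T}+o_p(\varepsilon).
$$

The reciprocal of the denominator is $O_p(1/\varepsilon)$. Up to $o_p(1)$, the ratio is therefore the inner product of the standardized pair of scores with a unit vector determined by $F_t^S$. By B.4, the pair is conditionally standard normal in the limit. Its projections converge uniformly over the compact unit sphere, which proves (c). ∎

**Remark 3.** Since $W^\top f=O_p(T^{-1/2})$ and $E_t=O_p(\sqrt N)$, both $r$ and $\|F^\top EE_t\|/(NT)$ are $O_p(T^{-1/2})$. This settles the case $N/T\to0$.

Now let the entries of $e$ be i.i.d., centered, of variance $\sigma^2$, and independent of $F^0$. Condition on $F^0$. The linear forms in the numerator of $r$ have variance $O_p(NT)$.

Each entry of $\Lambda^\top E^\top E_{\cdot i}$ and of $F^\top EE_t$ is a quadratic form in $e$ whose coefficient matrix has Frobenius norm $O_p(\sqrt{NT})$. Since fourth moments are bounded, its variance is $O_p(NT)$. The respective means are

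$$\sigma^2\|B\|^2(A^\top A\Lambda)_i=O(T),\qquad \sigma^2\|A\|^2F^{0\top}B^\top BB_t=O_p(N).$$

The first bound uses A.5(iv) and A.6, and the second uses (B.5). After division by $NT$, all these linear and quadratic forms are $O_p(\varepsilon^2)$, which is negligible at both scales. If $\Lambda_y^R=0$, the remaining terms in the first condition of (a) vanish. ∎
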